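\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Op}{\mathcal{O}_p}
\newcommand{\Lip}{\mathrm{Lip}}

\title{Peel One, Then Recurse: A Short Proof of the\\ Error Bound for Deep Thin Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep thin network is cheap to run, and one way to obtain it is to imitate a trained wide network, starting from a random sample of its neurons. \citet{zhou} bound the discrepancy between the two networks by $\Op(\ell_B n/\sqrt m)$. Here $n$ is the depth, $m$ is the thin width, and $\ell_B$ bounds the Lipschitz constants of the maps from the wide network's hidden layers to its output. We give a self-contained proof in two steps. First, we compute the variance of one sampled layer at one fixed input. Then, we remove the first layer and use induction. The proof needs no family of hybrid networks, no concentration inequality, and no sum of bounds in probability. It gives an explicit constant under weaker assumptions on the wide network. Like the original argument, it requires that training not spoil the accuracy of the sampled layers, and we show that some condition on training is necessary.
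\end{abstract}

\section{Introduction}
\label{sec:int}

Wide networks tend to be easier to train, while thin networks are easier to deploy. A common compromise is to train a wide teacher and transfer what it has learned to a thin student \citep[e.g.,][]{hinton,romero}. When both are deep, the concern is that small errors in individual layers may compound.

\citet{zhou} address this concern for their method ``go wide, then narrow'' (WIN). Their main theorem bounds the discrepancy between student and teacher by $\Op(\ell_B n/\sqrt m)$. The argument has four parts. It builds $n+1$ hybrid networks that interpolate between teacher and student. It asserts a high-probability bound for the first sampled layer, in mean square over the data. It repeats that bound for the later layers, whose inputs are random. Finally, it adds the $n$ bounds, which needs control of their tails when $n$ grows. The justifications of the last three parts are left to the reader.

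In this paper, we prove the theorem by analyzing only the first layer. Write the teacher as $B=B'\circ B_1$ and the student as $S=S'\circ S_1$. Then
\[
S-B=(S'-B')\circ S_1+(B'\circ S_1-B'\circ B_1).
\]
The first term is the same problem with one layer fewer and different data. The second is the error of a sample mean, passed through a single Lipschitz map.

Two choices turn this identity into a complete proof. We state the result for every bounded teacher and every input distribution, so that the shorter problem is covered by induction. We also take one mean square over the input and the sampling together. The sampling error is then a variance at a fixed point, and probabilities appear only in a final use of Markov's inequality. The ingredients are classical, and unrolling the induction recovers the terms of the original sum. The gain is a shorter argument in which every step is proved.

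Section~\ref{sec:alg} writes the construction of the student as a recursion. Section~\ref{sec:the} states the results, Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:con} concludes. Appendix~\ref{app:main} contains the entire proof of the main theorem. Appendix~\ref{app:train} concerns other training objectives and is not used in that proof.

\section{Algorithm}
\label{sec:alg}

The teacher is $B=B_n\circ\cdots\circ B_1$ and the student is $S=S_n\circ\cdots\circ S_1$. Their layers are maps between Euclidean spaces that average $M$ and $m\le M$ neurons:
\[
B_i(z)=\frac1M\sum_{j=1}^M\sigma(z,\theta^B_{i,j}),
\qquad
S_i(z)=\frac1m\sum_{j=1}^m\sigma(z,\theta^S_{i,j}).
\]
Let $|\cdot|$ be the Euclidean norm. The discrepancy of two maps under an input distribution $\mu$ is
\[
\D_\mu[F,G]=\big(\E_{x\sim\mu}|F(x)-G(x)|^2\big)^{1/2}.
\]

WIN trains the teacher (Stage~1), fits the student's hidden outputs to the teacher's from the bottom up (Stage~2), and fine-tunes on the labels (Stage~3). For the theorem, each student layer is initialized with $m$ neurons sampled from the matching teacher layer.

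The theorem of \citet{zhou} specifies no optimizer for the student, and its proof analyzes none. That proof bounds the distance between $S_i$ and $B_i$ on the inputs that $S_i$ receives, and it justifies the bound by the initialization alone. It therefore concerns the sampled network, and trained networks in which those distances remain small. Step~2 below makes this condition on training explicit.

\medskip
\noindent\fbox{\begin{minipage}{0.96\linewidth}
\textbf{Algorithm 1:} $\mathrm{Narrow}(B,\mu)$

\smallskip
If $B$ has no layers, return the identity. Otherwise write $B=B'\circ B_1$.
\begin{enumerate}
\item \textbf{Sample.} Draw $m$ neurons of $B_1$ uniformly, with or without replacement. Let $S_1^0$ be their average.
\item \textbf{Imitate (optional).} Train $S_1^0$ into any layer $S_1$ with $\D_\mu[S_1,B_1]\le\D_\mu[S_1^0,B_1]$.
\item \textbf{Recurse.} Let $\mu'$ be the law of $S_1(x)$ for $x\sim\mu$. Compute $S'=\mathrm{Narrow}(B',\mu')$ with fresh randomness, and return $S=S'\circ S_1$.
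\end{enumerate}
\end{minipage}}
\medskip

If Step~2 is always skipped, the output is the network with independently sampled layers. All maps and training rules are assumed measurable.

\section{Theoretical Analysis}
\label{sec:the}

The idea of the analysis is that, once the first student layer is fixed, what remains is a fresh run of Algorithm~1. We therefore use only assumptions that survive the removal of a layer.

\subsection{Assumptions and Theoretical Results}

Let $\ell_i=\|B_n\circ\cdots\circ B_{i+1}\|_{\Lip}$ and $\ell_B=\max_{1\le i\le n}\ell_i$. As in \citet{zhou}, the empty composition is the identity, so $\ell_n=1$.

\begin{ass}\label{asm:bound}
Every $\ell_i$ is finite, and $|\sigma(z,\theta^B_{i,j})|\le K$ for all $z$, $i$ and $j$.
\end{ass}

The hypotheses of \citet{zhou} imply this one. Their teacher has Lipschitz layers and neurons $\sigma(z,\theta)=\theta_1^\top\sigma_+(z^\top\theta_0)$, with bounded parameters and a bounded activation $\sigma_+$. The activation is applied to at most $d$ entries, where $d$ is the feature dimension. If $R$ bounds the Frobenius norms of the weights $\theta_1$, we may take $K=R\sqrt d\,\sup|\sigma_+|$, which does not depend on $n$, $m$ or $M$.

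\paragraph{Linear Dependence on Depth}
Under this assumption, layer $i$ contributes at most $K\ell_i/\sqrt m$ to the error.

\begin{thm}[\textbf{Main Result}]\label{thm:main}
Let $B$ satisfy Assumption~\ref{asm:bound}, let $\mu$ be any input distribution, and let $S=\mathrm{Narrow}(B,\mu)$. Then
\begin{equation}\label{eq:main}
\big(\E\,\D_\mu[S,B]^2\big)^{1/2}\le\frac{K}{\sqrt m}\sum_{i=1}^n\ell_i .
\end{equation}
Consequently, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:prob}
\D_\mu[S,B]\le\frac{K}{\sqrt\delta}\cdot\frac{\ell_B\,n}{\sqrt m}.
\end{equation}
The bound \eqref{eq:prob} also holds for a random teacher that satisfies Assumption~\ref{asm:bound} almost surely.
\end{thm}

Take $B$ to be the teacher trained by stochastic gradient descent, and $\mu$ the distribution of the training inputs. Then \eqref{eq:prob} is the conclusion $\D[S,B]=\Op(\ell_B n/\sqrt m)$ of \citet{zhou}, uniformly in the depth and both widths. We do not need their assumptions on the data, on the derivatives of the activation, or on how the teacher is initialized and trained.

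\paragraph{Bounds under Other Training Objectives}
One might read the original theorem as a claim about the output of all three stages, whatever the optimizer. That claim is false, so neither proof can establish it. The next proposition records what holds for the objectives of Stages~2 and~3. For labeled data with input distribution $\mu$, let $\cL(F)=\E_{(x,y)}(F(x)-y)^2$.

\begin{pro}\label{pro:train}
Let $B$ have Lipschitz layers and satisfy Assumption~\ref{asm:bound}.
\begin{enumerate}
\item[(a)] Suppose that round $i=1,\dots,n$ appends a freshly sampled layer $S_i$, and then changes $S_1,\dots,S_i$ without increasing $\D_\mu[S_i\circ\cdots\circ S_1,B_i\circ\cdots\circ B_1]$. Then \eqref{eq:main} holds with $\ell_i$ replaced by $\prod_{j>i}\|B_j\|_{\Lip}$. The bound $\Op(\ell_B n/\sqrt m)$ can fail for such a procedure.
\item[(b)] For any networks $S$ and $\hat S$ with $\cL(\hat S)\le\cL(S)$,
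\[
\D_\mu[\hat S,B]\le\D_\mu[S,B]+2\sqrt{\cL(B)}.
\]
Without a condition on $\cL(B)$, the bound $\Op(\ell_B n/\sqrt m)$ can fail for a thin network that minimizes $\cL$.
\end{enumerate}
\end{pro}

Suppose that Stage~3 reaches a loss no larger than that of the sampled network, as an exact minimizer does. By Theorem~\ref{thm:main} and part~(b), the final output of WIN then satisfies the original bound whenever $\sqrt{\cL(B)}=\Op(\ell_B n/\sqrt m)$, regardless of what Stage~2 did. This includes every teacher that fits the labels exactly.

\section{Related Work}
\label{sec:rel}

The theorem is due to \citet{zhou}, as is the idea of carrying each layer's error to the output through the teacher's remaining layers. Theirs is the only earlier proof of this statement that we know. The same way of accumulating local errors is known in numerical analysis as Lady Windermere's fan \citep{hairer}. Our variance calculation is Maurey's sampling argument \citep{pisier}, applied to neural networks by \citet{barron}.

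The closest earlier induction is that of \citet{lee}, who approximate compositions of Barron functions. They too use a one-layer bound that holds for every distribution, and they apply it to the data pushed through the approximating layers. They split off the \emph{last} layer and assume that each layer is $1$-Lipschitz. In general that order gives products of Lipschitz constants, and the bound in Proposition~\ref{pro:train}(a) follows their recursion. Splitting off the \emph{first} layer leaves $B'$ intact, which gives $\ell_B$.

The objective in Step~2 is the local imitation loss of \citet{ye}, who obtain faster rates by selecting and reweighting neurons greedily. Sampling arguments for other classes of deep networks appear in \citet{bk}, \citet{chen} and \citet{shamir}. \citet{wang} compress analytic networks by matching derivatives. These works use different constructions or hypotheses, and our proofs rely on none of their results.

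\section{Conclusion}
\label{sec:con}

The guarantee for going wide and then narrow follows from one variance calculation and one induction step. Stating it in mean square, for arbitrary teachers and data, makes the proof shorter and the conclusion stronger. The proof treats $\ell_B$ as given. It does not bound $\ell_B$ for trained teachers, and it does not analyze the dynamics of any particular optimizer for the student.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Write $\|Y\|=(\E|Y|^2)^{1/2}$, where the expectation is over the algorithm's randomness and an independent input $x\sim\mu$. Then \eqref{eq:main} says that $\|S(x)-B(x)\|\le(\ell_1+\cdots+\ell_n)K/\sqrt m$.

\begin{proof}
Fix a point $z$, and let $U_1,\dots,U_m$ be the outputs at $z$ of the neurons drawn in Step~1, each minus its mean $B_1(z)$. Centering does not increase the second moment, so $\E|U_s|^2\le K^2$. For $s\ne t$, the conditional mean of $U_t$ given $U_s$ is $0$ with replacement and $-U_s/(M-1)$ without. In both cases $\E\langle U_s,U_t\rangle\le0$, so
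\begin{equation}\label{eq:var}
\E|S_1^0(z)-B_1(z)|^2=\frac1{m^2}\sum_{s,t}\E\langle U_s,U_t\rangle\le\frac{K^2}{m}.
\end{equation}
Averaging over $z\sim\mu$ and using Step~2 gives $\|S_1(x)-B_1(x)\|\le K/\sqrt m$.

Now induct on $n$, for all teachers and input distributions at once. For $n=0$ both networks are the identity. For $n\ge1$,
\begin{align*}
\|S(x)-B(x)\|
&\le\|S'(S_1(x))-B'(S_1(x))\|+\|B'(S_1(x))-B'(B_1(x))\|\\
&\le(\ell_2+\cdots+\ell_n)\frac K{\sqrt m}+\ell_1\frac K{\sqrt m}.
\end{align*}
For the first term we conditioned on $S_1$ and applied the induction hypothesis to $(B',\mu')$. For the second we used that $B'$ is $\ell_1$-Lipschitz. This proves \eqref{eq:main}.

Since $\sum_i\ell_i\le\ell_Bn$, Markov's inequality for $\D_\mu[S,B]^2$ gives \eqref{eq:prob}. For a random teacher, apply this conditionally on $B$.
\end{proof}

\paragraph{Remark}
The induction uses only the one-layer bound. It therefore applies unchanged to any fixed student, however trained, in which each layer has discrepancy at most $K/\sqrt m$ from the teacher's layer on the inputs it receives. This is the property on which the argument of \citet{zhou} rests.

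\section{Proof of Proposition~\ref{pro:train}}
\label{app:train}

\begin{proof}[Proof of (a)]
Let $z_i$ be the student's output after round $i$, let $b_i=(B_i\circ\cdots\circ B_1)(x)$, and let $z_0=b_0=x$. The freshly sampled layer $S_i^0$ is independent of $z_{i-1}$. The calculation \eqref{eq:var} for layer $i$ therefore gives
\[
\|z_i-b_i\|\le\|S_i^0(z_{i-1})-B_i(b_{i-1})\|\le\frac K{\sqrt m}+\|B_i\|_{\Lip}\,\|z_{i-1}-b_{i-1}\|.
\]
Iterating proves the bound.

For the counterexample, take $m$ odd, $M>m$ even, and $n=2+\lceil\log_{3/2}(4m/3)\rceil$. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and let the only input be $e_2$. The teacher has neurons $a\tanh(w^\top z)$ with the following weights.
\begin{itemize}
\item In layer $1$, $w=e_2$. Half of the neurons have $a=e_2$ and half have $a=-e_2$.
\item In layers $2,\dots,n-1$, $w=e_2$ and $a=2e_2$.
\item In layer $n$, $w=e_1$ and $a=1$.
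\end{itemize}
Every $b_i$ with $i\ge1$ is zero. Since $B_n\circ B_{n-1}=0$, we have $\ell_B=1$, and we may take $K=2$.

The sampled network has hidden outputs $v_ie_2$. Because $m$ is odd, $|v_1|\ge\tanh(1)/m\ge3/(4m)$. Because $|2\tanh v|\ge\min\{\frac32|v|,1\}$, it follows that $|v_{n-1}|\ge1$. Leave the sampled weights unchanged except in round $n-1$, where we replace $a=2e_2$ by $a=e_1$ in layer $n-1$. That layer now outputs $\frac12v_{n-1}e_1$, so its discrepancy from $b_{n-1}=0$ is halved. Yet the final discrepancy is at least $\tanh(1/2)$, while $\ell_Bn/\sqrt m\to0$.
\end{proof}

\begin{proof}[Proof of (b)]
The triangle inequality in mean square over the data gives
\[
\D_\mu[\hat S,B]\le\sqrt{\cL(\hat S)}+\sqrt{\cL(B)}\le\sqrt{\cL(S)}+\sqrt{\cL(B)}\le\D_\mu[S,B]+2\sqrt{\cL(B)}.
\]

For the counterexample, take $n=1$, scalar neurons $a\tanh(wz)$, and the single data point $(x,y)=(1,1)$. Initialize the teacher's pairs $(a,w)$ independently and uniformly on $[1/8,1/4]^2$, and take one gradient step of size $1/4$. This teacher meets the formal assumptions of \citet{zhou}. Each partial derivative of $\cL$ at initialization has absolute value at most $1/(2M)$. All weights therefore stay in $[0,1/2]$, and $B(1)\le1/4$. A thin network can fit the data point exactly, so every minimizer $\hat S$ of $\cL$ has $\hat S(1)=1$. Hence $\D_\mu[\hat S,B]\ge3/4$ for every $m$, although $\ell_Bn=1$.
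\end{proof}

\end{document}
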